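\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hp}{\widehat\pi}
\newcommand{\tp}{\widetilde\pi}
\newcommand{\bp}{\bar\pi}
\newcommand{\ts}{\theta^*}
\newcommand{\Op}{O_{\prec}}

\title{The Sharp Horizon of Sequential Posterior Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sequential posterior transfer, each data holder receives $B$ Monte Carlo draws, smooths them into a prior, and passes on $B$ draws from the updated posterior. Zhong, Ji and Zheng proved that their implementation, FLaG-MCMC, is consistent for the ordinary kernel when the number $N$ of data holders is fixed. We determine how fast $N$ may grow with $B$.

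For smooth, identifiable and well-specified models, we show that with the moment-preserving Liu--West kernel the expected total variation error after $N\le B$ transfers is $O(\sqrt{N/B}+B^{-\alpha})$ for an explicit $\alpha>0$. The term $\sqrt{N/B}$ is matched by a lower bound in every such model. Hence the method is consistent through stage $N$ if and only if $N=o(B)$, in every fixed dimension. The result allows a wide range of polynomial bandwidths, requires no log-concavity, and accounts for the dependence among the MCMC draws. For the ordinary kernel with bandwidth $h$, we extend consistency to almost $h^{-1}$ data holders and show that it fails beyond $h^{-2}$.
\end{abstract}

\section{Introduction}

When data cannot be pooled, a Bayesian analysis can still be carried out by passing the posterior from one data holder to the next. Federated Latent Graph MCMC (FLaG-MCMC), introduced by \citet{zhong}, passes it as a reservoir of $B$ draws. Each data holder turns the reservoir into a kernel mixture, multiplies by its own likelihood, and samples a new reservoir with a Markov chain whose cost per step does not depend on $B$.

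Every transfer adds smoothing error and Monte Carlo error, and earlier data are never revisited to correct them. The consistency theorem of \citet[Theorem~3.2]{zhong} states that, for the ordinary kernel and a fixed number $N$ of data holders, the expected total variation error tends to zero if $h\to0$ and $Bh^d\to\infty$. It gives no rate, and its induction loses a constant factor at each stage. Their application to mobile health data, however, involves $40$ stages and uses the moment-preserving kernel, for which they mention a consistency result without proving one. This leaves open how many data holders a reservoir of size $B$ can serve.

\smallskip
\noindent\textbf{Contributions.}
We answer this question for regular parametric models. First, for the moment-preserving kernel we prove an error bound of order $\sqrt{N/B}+B^{-\alpha}$ that holds at every stage $N\le B$. It covers the early stages, at which the posterior may be far from normal, and the bandwidth need not be tuned to $N$. Second, we prove a matching lower bound in every model satisfying our assumptions. The condition $N=o(B)$ is therefore necessary and sufficient. Third, we show that the ordinary kernel also tolerates polynomially many data holders, but polynomially fewer than the moment-preserving kernel. The price of letting $N$ grow is a set of regularity assumptions that the fixed-$N$ theorem does not need; see Remark~\ref{rem:scope}.

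\smallskip
\noindent\textbf{Related work.}
The moment-preserving kernel is due to \citet{west} and \citet{liuwest}, and related jittering schemes are studied by \citet{flury}. \citet{crisan} give rates for kernel estimates of a filtering density at a fixed time. \citet{legland} obtain time-uniform bounds for regularized particle filters under a mixing assumption, which a static parameter does not satisfy. For static parameters, \citet{carmier} show in the linear Gaussian case, neglecting Monte Carlo error, that repeated smoothing without shrinkage stops the variance from contracting. The second part of our Theorem~\ref{T2} reflects the same effect.

The closest results on long sequences of approximate updates are the online Bernstein--von Mises theorems of \citet{lee25} and \citet{lee26}. They concern recursions within the Gaussian family, with growing mini-batches or a warm start from pooled data. Those recursions carry no reservoir, and they are accurate only once the posterior is nearly normal. We know of no earlier result that identifies the horizon of the Liu--West scheme in terms of the number of draws.

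Several of our tools are standard. Reading kernel smoothing as an artificial evolution of the parameter goes back at least to \citet{liuwest}. Relative entropy was used to compare filters by \citet{clark}. Our supermartingale over ancestral lines is a version of the unbiasedness of unnormalized particle measures \citep{delmoral}.

\smallskip
\noindent\textbf{Organization.}
Section~\ref{sec:method} recalls the algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses them. The proofs are in Appendix~\ref{app}.

\section{Federated Latent Graph MCMC}\label{sec:method}

\subsection{Posterior Transfer}

Data holder $i$ observes $Y_i$. Given $\theta\in\R^d$, the $Y_i$ are independent with densities $p_i(y\mid\theta)$, which may differ between holders. We take these densities with respect to the law of $Y_i$ at $\theta=0$, so that $p_i(y\mid0)=1$. This normalization does not affect the algorithm. Put $L_i(\theta)=p_i(Y_i\mid\theta)$. For a prior $\pi_0$, the pooled posterior is $\pi_i\propto\pi_0L_1\cdots L_i$. We write $\mu(f)=\int f\,d\mu$.

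The reservoir after stage $i$ is $\{\theta^{(i)}_b\}_{b=1}^B$. Let $\bp_i$ be its empirical measure, with mean $m_i$ and covariance $S_i$. From it one forms a mixture $\tp_i=B^{-1}\sum_bK_{i,b}$, and the next target is
\[
\hp_{i+1}\propto\tp_iL_{i+1}.
\]

\subsection{Kernel Representations}

We use Gaussian kernels with bandwidth $h\in(0,1)$. With $a=\sqrt{1-h^2}$, the two representations are
\begin{align*}
\text{ordinary:}\qquad K_{i,b}&=\mathcal N\big(\theta_b^{(i)},\,h^2I_d\big),\\
\text{moment-preserving:}\qquad K_{i,b}&=\mathcal N\big(m_i+a(\theta_b^{(i)}-m_i),\,h^2S_i\big).
\end{align*}
In the second case $\tp_i$ has mean $m_i$ and covariance $S_i$. If some $S_i$ is singular in that case, we count the error at all later stages as $1$.

\subsection{The Graph-Enabled Transition}

The next reservoir is drawn by a Metropolis--Hastings chain with target $\widehat\Pi_{i+1}(\theta,b)\propto K_{i,b}(\theta)L_{i+1}(\theta)$, whose $\theta$-marginal is $\hp_{i+1}$. The index $b$ is called the anchor. With probability $\rho$ the proposed anchor $b'$ is uniform on $\{1,\dots,B\}$. Otherwise it is a uniform neighbor of $b$ in a graph on the reservoir. The proposed parameter is then drawn from a density $Q_{i,b'}$. After burn-in, $B$ consecutive states are retained. Our results hold for any graph without isolated vertices and any starting state.

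\section{Theoretical Properties}\label{sec:theory}

Let $\PP$ be the joint law under which $\ts\sim\pi_0$, the data follow the model at $\ts$, and the algorithm is run on these data. For $R>0$, let $\PP_R$ and $\E_R$ denote probability and expectation given $|\ts|\le R$. The dimension $d$ is fixed.

\begin{assumption}\label{A1}
There is $M\ge1$ such that the following hold for all $i$.
\begin{itemize}
\item[(a)] For all $y$ and $\theta$, $p_i(y\mid\theta)\le M$. The function $\log p_i(y\mid\cdot)$ is $C^3$, with derivatives of orders $1$, $2$ and $3$ bounded by $M$.
\item[(b)] For each $R$ there is $c_R>0$, not depending on $i$, such that for $|\theta|\le R$ and $\theta'\in\R^d$,
\[
1-\int\sqrt{p_i(\cdot\mid\theta)\,p_i(\cdot\mid\theta')}\ \ge\ c_R\min\{|\theta-\theta'|^2,1\}.
\]
\item[(c)] The function $V_0=-\log\pi_0$ is $C^3$, its derivatives of orders $2$ and $3$ are bounded by $M$, and $V_0(\theta)\ge|\theta|^2/M-M$.
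\end{itemize}
\end{assumption}

\begin{remark}
Assumption~\ref{A1} covers logistic regression with a Gaussian prior under covariate shift. Suppose each holder has between $1$ and $k$ independent records, with uniformly bounded random covariates whose second-moment matrices are uniformly positive definite. Then $p_i\le2^k$, and the derivative bounds are immediate. For $|\theta|\le R$, the success probabilities at $\theta$ and $\theta'$ differ by at least a constant times $\min\{|x^\top(\theta-\theta')|,1\}$, which gives (b). The assumption also permits multimodal priors and likelihoods.
\end{remark}

\begin{assumption}\label{A2}
The initial reservoir is an i.i.d.\ sample from $\pi_0$. There are constants $\rho,\eta,\beta>0$ such that $Q_{i,b}\ge\eta K_{i,b}$ for all $i$ and $b$, every burn-in has length at least $B^\beta$, and
\[
h\le B^{-\beta},\qquad Bh^{d_*}\ge B^{\beta},\qquad\text{where }d_*=\max\{d,2\}.
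\]
\end{assumption}

The condition on the proposal is that of \citet{zhong}. For $d\ge2$, the conditions on $h$ are their conditions $h\to0$ and $Bh^d\to\infty$ with an arbitrarily small polynomial margin. The classical choice $h=B^{-1/(d+4)}$ is allowed in every dimension. Put
\[
\alpha=\frac{\beta}{11(d_*+1)}.
\]

\begin{theorem}[Sharp horizon for the moment-preserving kernel]\label{T1}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold and that the moment-preserving kernel is used. For each $R>0$ there are $c,C>0$ such that, for all sufficiently large $B$,
\begin{align}
\E_R[\TV(\hp_N,\pi_N)]&\le C\sqrt{N/B}+B^{-\alpha}&&\text{for all }1\le N\le B,\label{upper}\\
\E_R[\TV(\hp_N,\pi_N)]&\ge c\sqrt{N/B}-B^{-\alpha}&&\text{for all }1\le N\le cB.\label{lower}
\end{align}
Consequently, for any sequence $N=N(B)$,
\[
\max_{1\le i\le N}\E[\TV(\hp_i,\pi_i)]\to0\qquad\text{if and only if}\qquad N/B\to0.
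\]
\end{theorem}

In particular, the error has exact order $\sqrt{N/B}$ when $B^{1-2\alpha}\ll N\le cB$. The next result shows that moment preservation is essential for this horizon.

\begin{theorem}[Horizon for the ordinary kernel]\label{T2}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold and that the ordinary kernel is used. For each $R>0$ and all sufficiently large $B$,
\[
\E_R[\TV(\hp_N,\pi_N)]\le B^{-\alpha}\qquad\text{for all }1\le N\le B^{-\beta}h^{-1}.
\]
If instead $N\le B$ and $Nh^2\to\infty$, then $\E[\TV(\hp_N,\pi_N)]\to1$.
\end{theorem}

For example, with $h=B^{-1/(d+4)}$ the ordinary kernel fails once $N\gg B^{2/(d+4)}$, while the moment-preserving kernel remains consistent for all $N=o(B)$.

\begin{remark}\label{rem:scope}
For fixed $N$, the theorem of \citet{zhong} applies to fixed data, general kernels and nonsmooth likelihoods, and our results do not replace it in that generality. We assume a smooth, identifiable and correctly specified model, and we average over data generated from it. When $d=1$ we also need $Bh^2$, rather than $Bh$, to grow.
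\end{remark}

The proof of Theorem~\ref{T1} has two parts. Up to slightly more than $h^{-2}$ stages, we track the relative entropy from the pooled posterior while generating the data from the algorithm's own predictive distributions. Under that law the errors of successive stages add up instead of multiplying. Moment-preserving smoothing is nearly free, because it increases entropy and leaves the mean of every quadratic function unchanged. At later stages, smoothing removes non-normality faster than new data create it. What remains is a random walk in the first two moments, with relative step size $B^{-1/2}$, and this produces the rate $\sqrt{N/B}$.

\section{Discussion and Conclusions}\label{sec:discussion}

With the moment-preserving kernel, a reservoir needs to be only a large constant multiple of the number of data holders to reach a given accuracy, and a sublinear reservoir does not suffice. The dimension affects the constants and the term $B^{-\alpha}$, but not the order of the horizon. This supports the choice of kernel that \citet{zhong} made for long sequences of transfers.

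Several questions remain. We have not optimized $\alpha$. For the ordinary kernel we have not located the threshold between $h^{-1}$ and $h^{-2}$. Our analysis of the early stages averages over $\ts$, and a version for each fixed $\ts$, or for misspecified models, would need a further argument. Finally, the lower bound concerns this algorithm only. It comes from re-estimating the covariance from the draws at each stage, so transmitting more accurate moments along with the reservoir might lengthen the horizon.

\appendix

\section{Proofs of Theoretical Results}\label{app}

\subsection{Notation and Preliminary Facts}

Fix $R$ and let $B$ be large. Constants $c,C>0$ may depend on $R$, $d$, $\pi_0$ and the constants in the assumptions, but not on $B$ or on the stage. All stages are at most $B$. When a stage index is used as a scale, as in $1/i$ or $\sqrt i$, the value $0$ is read as $1$. Put
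\[
\Lambda=\log B,\qquad A=\exp(\Lambda^{2/3}).
\]
Then $A=B^{o(1)}$, and $A$ exceeds every fixed power of $\Lambda$. We write $x\prec y$, or $x=\Op(y)$, if $|x|\le A^Cy$. A quantity is \emph{negligible} if it is $O(B^{-K})$ for every $K$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible $\PP_R$-probability.

Let $\F_i$ be generated by the data and the algorithm through stage $i$. Let $\mathcal G_i$ be generated by $\F_{i-1}$, $Y_i$ and the graph used at stage $i$. Martingale arguments under $\PP_R$ are made conditionally on $\ts$. Write $\ell_i=\log L_i$ and $\varphi_t=\mathcal N(0,tI_d)$, and set
\[
\delta=\frac{\beta}{d_*+1},\qquad n_1=\lceil h^{-2}B^{\delta}\rceil,\qquad s=h^2B^{-2\delta}.
\]
Assumption~\ref{A2} gives
\begin{equation}\label{params}
n_1\le2B^{1-2\delta},\qquad n_1s\le2B^{-\delta},\qquad\frac1B\sum_{j=1}^{2n_1}(js)^{-d/2}\prec B^{-\delta}.
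\end{equation}
Indeed, the last expression is $\Op(B^{d\delta}/(Bh^d))$ if $d\ge2$, and $O(B^{3\delta/2}/(Bh^2))$ if $d=1$.

We use two elementary facts. First, since the log-likelihood is $M$-Lipschitz,
\begin{equation}\label{chi}
\int\frac{p_i(\cdot\mid\theta')^2}{p_i(\cdot\mid\theta)}\le1+(e^{M|\theta-\theta'|}-1)^2\le e^{C|\theta-\theta'|^2}.
\end{equation}
By Jensen's inequality, the relative entropy between these two laws is at most $C|\theta-\theta'|^2$. Second, if $e^{-V}$ is a probability density on $\R^d$, then
\begin{equation}\label{dens}
\nabla^2V\le tI_d\ \Longrightarrow\ e^{-V}\le t^{d/2}\text{ and all one-dimensional marginal densities are at most }\sqrt t.
\end{equation}
To see this, integrate $e^{-V(x+u)}\ge e^{-V(x)-\nabla V(x)^\top u-t|u|^2/2}$ over $u\in\R^d$, or over a line.

\smallskip
\noindent\textbf{The sampler.}
The proposal density is at least $\rho\eta B^{-1}K_{i-1,b'}(\theta')$ from every state. As in \citet[proof of Theorem~3.3]{zhong}, the transition kernel $P_i$ at stage $i$ therefore satisfies
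\[
P_i(x,\cdot)\ge\varepsilon_i\widehat\Pi_i\quad\text{for all }x,\qquad\text{where }\varepsilon_i=\rho\eta\,\tp_{i-1}(L_i)/M.
\]
Hence the algorithm can be coupled with its \emph{stationary version}, in which each chain starts from $\widehat\Pi_i$. The probability that the two first differ at a stage with $\varepsilon_i\ge A^{-C}$ is at most $B\exp(-B^\beta A^{-C})$, which is negligible. Our upper bounds, and the lower bound~\eqref{lower}, are proved on events where $\varepsilon_i\ge A^{-C}$ for all $i\le N$. So it suffices to treat the stationary version, and we do so from now on.

Given $\mathcal G_i$, we then have $\E\bp_i=\hp_i$. Moreover, if $\hp_i(f)=0$ and $p\ge2$, then
\begin{equation}\label{mcmc}
\frac{\varepsilon_i\,\hp_i(f^2)}{2B}\le\E[\bp_i(f)^2\mid\mathcal G_i]\le\frac{2\hp_i(f^2)}{\varepsilon_iB},\qquad
\E[|\bp_i(f)|^p\mid\mathcal G_i]^{1/p}\le\frac{Cp\,\|f\|_{L^p(\hp_i)}}{\varepsilon_i\sqrt B}.
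\end{equation}
Indeed, $P_i$ has norm at most $1-\varepsilon_i$ on centered functions in each $L^p(\widehat\Pi_i)$, and it is reversible. For $|\lambda|\le1-\varepsilon_i$, the eigenvalues of the matrix $(\lambda^{|j-k|})_{j,k}$ lie in $[\varepsilon_i/2,2/\varepsilon_i]$, so the spectral theorem gives the variance bounds. The last bound follows by solving the Poisson equation $F-P_iF=f$ and applying Burkholder's inequality.

\subsection{The Pooled Posterior}

Put $g_j=\nabla\ell_j(\ts)$, $J_j=-\nabla^2\ell_j(\ts)$, $\Gamma_i=\sum_{j\le i}g_j$ and $H_i=\sum_{j\le i}J_j$. When $H_i$ is positive definite, let $\gamma_i=\mathcal N(\ts+H_i^{-1}\Gamma_i,H_i^{-1})$.

\begin{lemma}\label{L1}
There is $c_1>0$ such that the following hold w.o.p.\ for all $i\le B$.
\begin{itemize}
\item[(i)] $\sum_{j\le i}(\ell_j(\ts)-\ell_j(\theta))\ge ci\min\{|\theta-\ts|^2,1\}-\Lambda^2$ for all $|\theta|\le B$.
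\item[(ii)] $\pi_i(|\theta-\ts|^8)\le2\Lambda^{20}/i^4$ and $\pi_i(|\theta|\le\log A)\ge3/4$.
\item[(iii)] If $i\ge B^\delta$, then $|\Gamma_i|\le\Lambda\sqrt i$, $H_i\ge2c_1iI_d$ and $\TV(\pi_i,\gamma_i)\prec i^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $x=\theta-\ts$. By Assumption~\ref{A1}(b), $\prod_{j\le i}(L_j(\theta)/L_j(\ts))^{1/2}$ has mean at most $\exp(-c_Ri\min\{|x|^2,1\})$. So for a fixed $\theta$, (i) holds with $\Lambda^2/2$ in place of $\Lambda^2$, except with probability $e^{-\Lambda^2/4}$. Both sides of (i) are $CB$-Lipschitz, and a union bound over $i$ and a $B^{-1}$-net proves (i).

By~\eqref{dens}, $\pi_i(\ts)\le Ci^{d/2}$. With (i) and Assumption~\ref{A1}(c), this gives
\[
\pi_i(\theta)\le\exp\big(2\Lambda^2-ci\min\{|x|^2,1\}-c|x|^2\big).
\]
This bound also holds for $|\theta|>B$, since the likelihood ratio is at most $e^{CB}$. If $i|x|^2>\Lambda^5$, then $i\min\{|x|^2,1\}+|x|^2\ge\Lambda^{5/2}$. This region therefore contributes negligibly to the mass and to the eighth moment, which proves the first part of (ii). Under $\PP$, the sequence $\pi_i(|\theta|>\log A)$ is a martingale with negligible mean. Doob's inequality gives the second part.

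The $g_j$ are bounded and centered. The $J_j$ are bounded, and their means are Fisher information matrices, which are at least $8c_RI_d$ by Assumption~\ref{A1}(b). Hoeffding's inequality gives the first two claims in (iii). On $\{i|x|^2\le\Lambda^5\}$, Taylor's theorem shows that $\log(\pi_i/\gamma_i)$ is constant up to $O(\Lambda^8i^{-1/2})$. Both laws give negligible mass to the complement, and the last claim follows.
\end{proof}

\subsection{Confinement of the Reservoir}

Let $\tau_0$ be the first $i$ for which $\tp_i(|\theta-\ts|^2)>A/i$ or $S_i$ is singular. The next lemma turns a bound on past second moments into a bound on every current draw.

\begin{lemma}\label{L2}
There is a constant $C_0$ such that, w.o.p.,
\[
\max_b|\theta_b^{(i)}-\ts|\le A^{C_0}/\sqrt i.
\]
This holds for all $i\le\tau_0\wedge B$ with the moment-preserving kernel, and for all $i\le\tau_0\wedge h^{-1}$ with the ordinary kernel.
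\end{lemma}

\begin{proof}
Consider first the moment-preserving kernel. Following anchors backward from a point of reservoir $i$ gives an ancestral line $\vartheta_0,\dots,\vartheta_i$. Define $\xi_j$ by
\[
\vartheta_j=m_{j-1}+a(\vartheta_{j-1}-m_{j-1})+hS_{j-1}^{1/2}\xi_j.
\]
Under $\widehat\Pi_j$, the anchor and $\xi_j$ have density $B^{-1}\varphi_1(\xi_j)L_j(\vartheta_j)/\tp_{j-1}(L_j)$.

\smallskip
\noindent\textbf{Step 1.}
Let $w_j\ge0$ be a function of $\ts$, $\F_{j-1}$, the line through stage $j$, and $Y_j$. Suppose that it has mean at most $1$ when $\xi_j\sim\varphi_1$ and then $Y_j\sim p_j(\cdot\mid\vartheta_j)$. We claim that, w.o.p.,
\begin{equation}\label{lines}
\prod_{j\le i}w_j\le e^{A^3}\qquad\text{on every line, for every }i\le\tau_0\wedge B.
\end{equation}
Put $Z_i=\prod_{j\le i}\tp_{j-1}(L_j)/L_j(\ts)$. By the form of the density above, $Z_i$ times the average of $\prod_{j\le i}w_j$ over the $B$ lines is a nonnegative supermartingale up to $\tau_0$. It exceeds $e^A$ with probability at most $e^{-A}$. By Jensen's inequality,
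\[
\log Z_i\ge\sum_{j\le i}\tp_{j-1}\big(\ell_j-\ell_j(\ts)\big).
\]
For $j\le\tau_0$, the $j$th term is bounded in absolute value by $C\sqrt{A/j}$, and by~\eqref{chi} its conditional mean is at least $-CA/j$. Azuma's inequality gives $\log Z_i\ge-A^2$ w.o.p. Since $Be^{A+A^2}\le e^{A^3}$, this proves~\eqref{lines}.

\smallskip
\noindent\textbf{Step 2.}
Unrolling the recursion gives
\[
\vartheta_i-\ts-a^i(\vartheta_0-\ts)=(1-a)\sum_{j\le i}a^{i-j}(m_{j-1}-\ts)+h\sum_{j\le i}a^{i-j}S_{j-1}^{1/2}\xi_j.
\]
Put $r_i=\min\{h,i^{-1/2}\}$. Splitting the sums at $i/2$ shows that
\[
h^2\sum_{j\le i}a^{i-j}j^{-1/2}\le Cr_i,\qquad h^2\sum_{j\le i}a^{2(i-j)}j^{-1}\le C\Lambda r_i^2.
\]
So the first term on the right is $\Op(r_i)$ for $i\le\tau_0$. For the second, apply~\eqref{lines} to $w_j=\exp(u_j^\top\xi_j-|u_j|^2/2)$, where $u_j=\pm r_i^{-1}ha^{i-j}S_{j-1}^{1/2}e$ and $e$ is a coordinate vector. Here $\sum_j|u_j|^2\prec1$. After a union bound over $i$, w.o.p.\ every line satisfies
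\begin{equation}\label{ar}
|\vartheta_i-\ts-a^i(\vartheta_0-\ts)|\prec r_i\qquad(i\le\tau_0\wedge B).
\end{equation}

\smallskip
\noindent\textbf{Step 3.}
It remains to bound $x=|\vartheta_0-\ts|$ for a line that reaches stage $i$. By Assumption~\ref{A1}(c), w.o.p.\ $x\le\Lambda$ for all initial draws, which settles $i=0$. By the Cauchy--Schwarz inequality and~\eqref{chi}, we may apply~\eqref{lines} to
\[
w_j=\big(L_j(\ts)/L_j(\vartheta_0)\big)^{1/2}\exp(-C|\vartheta_j-\vartheta_0|^2).
\]
Together with Lemma~\ref{L1}(i), this gives
\begin{equation}\label{root}
ckx^2/\Lambda^2\le3A^3+C\sum_{j\le k}|\vartheta_j-\vartheta_0|^2\qquad(1\le k\le i).
\end{equation}
By~\eqref{ar}, $|\vartheta_j-\vartheta_0|\le jh^2x+A^Ch$. Take $k=\min\{i,\lfloor h^{-2}/A\rfloor\}$. The sum in~\eqref{root} is then at most $Ckx^2/A^2+A^C$, and the first of these terms is absorbed by the left side. Hence $x^2\prec1/k\prec1/i+h^2$. Since $ha^i\le he^{-ih^2/2}\le i^{-1/2}$, we obtain $a^ix\prec i^{-1/2}$. The claim now follows from~\eqref{ar}.

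For the ordinary kernel, $\vartheta_j=\vartheta_{j-1}+h\xi_j$, and the argument of Step~2 gives $|\vartheta_j-\vartheta_0|\prec h\sqrt j$. For $i\le h^{-1}$, inequality~\eqref{root} with $k=i$ gives $x\prec i^{-1/2}$. Also $h\sqrt i\le i^{-1/2}$, which completes the proof.
\end{proof}

\subsection{The Entropy Cost of One Transfer}

Let $\QQ$ be the law under which the algorithm runs as before, but $Y_{i+1}$ is drawn, given $\F_i$, from the density $\int p_{i+1}(y\mid\theta)\,\tp_i(d\theta)$. Under $\PP$ the corresponding density has $\pi_i$ in place of $\tp_i$. Thus
\begin{equation}\label{RN}
\frac{d\QQ}{d\PP}\Big|_{\F_i}=\prod_{j\le i}\frac{\tp_{j-1}(L_j)}{\pi_{j-1}(L_j)}.
\end{equation}

Fix a terminal stage $n$, with $n\le h^{-1}$ for the ordinary kernel. For the analysis only, we smooth the reservoirs by an amount that decreases to zero at stage $n$. Put $s_i=s(n-i)/n$ for the moment-preserving kernel and $s_i=h^2(n-i)$ for the ordinary kernel. Define
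\[
X_i=\bp_i*\varphi_{s_i},\quad v_i=B^{-1}(is_i)^{-d/2}\quad(i<n),\qquad X_n=\hp_n,\quad v_n=0.
\]
Let $\mathcal K_i=\KL(X_i\,\|\,\pi_i)$. For a law $\mu$, let $D(\mu)$ be its relative entropy from the normal law with the same mean and covariance.

Call stage $i$ \emph{tame} if, for a suitable constant $c>0$,
\[
\max_b|\theta_b^{(i)}-m_i|\le2A^{C_0}/\sqrt i,\qquad S_i\ge(c/i)I_d,\qquad\tp_i(|\theta|\le1+\log A)\ge1/4.
\]
Since $L_{i+1}(\theta)\ge e^{-M|\theta|}$, a tame stage has $\varepsilon_{i+1}\ge A^{-C}$. Its kernels have covariance at most $I_d/i$. Multiplying a kernel by $L_{i+1}$ and renormalizing increases its density by a factor of at most $Ce^{Mr}$ at distance $r$ from its center. So for every value of $Y_{i+1}$,
\begin{equation}\label{tails}
\mu\big(\sqrt i\,|\theta-m_i|>A^C+t\big)\le Ce^{-ct^2}\qquad\text{for }t\ge0\text{ and }\mu\in\{\bp_i,\tp_i,\hp_{i+1}\}.
\end{equation}
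The same holds after convolution with $\varphi_u$ for any $u\le1/i$.

\begin{lemma}\label{L3}
Suppose that stage $i<n$ is tame and that $is_i\le1$. For either kernel,
\begin{equation}\label{Kstep}
\E_\QQ\Big[\mathcal K_{i+1}+\log\frac{\tp_i(L_{i+1})}{\pi_i(L_{i+1})}\,\Big|\,\F_i\Big]\le\mathcal K_i+A^C\Big(\frac{h^2}i+s_0+v_{i+1}\Big).
\end{equation}
For the moment-preserving kernel, also
\begin{equation}\label{Dstep}
\E_\QQ[D(X_{i+1})\mid\F_i]\le(1-h^2)D(X_i)+A^C\Big(\frac1i+s_0+v_{i+1}\Big).
\end{equation}
Finally, $\E[\mathcal K_0]\prec s_0+v_0$.
\end{lemma}

\begin{proof}
We pass from $X_i$ to $X_{i+1}$ through $X'=\tp_i*\varphi_{s_{i+1}}$ and $X''=\hp_{i+1}*\varphi_{s_{i+1}}$.

\smallskip
\noindent\textbf{Step 1: smoothing.}
For the ordinary kernel, $X'=X_i$. For the moment-preserving kernel, write $m=m_i$, $\Sigma=S_i+s_iI_d$, $\gamma=\mathcal N(m,\Sigma)$ and $\Delta=s/n$. Let $U\sim X_i$ and $G\sim\mathcal N(0,\Sigma-h^{-2}\Delta I_d)$ be independent. The latter covariance is at least $\Sigma/2$, because $h^{-2}\Delta\le B^{-2\delta}/i$. Comparing mixture components shows that $X'$ is the law of $m+a(U-m)+hG$.

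Let $\mathcal H$ denote differential entropy. The entropy power inequality, in its concave form, states that
\[
\mathcal H(aU+hG)\ge a^2\mathcal H(U)+h^2\mathcal H(G)
\]
for independent $U,G$ and $a^2+h^2=1$ \citep{dct}. Here $\mathcal H(G)\ge\mathcal H(\gamma)-Ci\Delta/h^2$ and $\mathcal H(\gamma)-\mathcal H(X_i)=D(X_i)$. Since $i\Delta\le s$,
\begin{equation}\label{gain}
\mathcal H(X')\ge\mathcal H(X_i)+h^2D(X_i)-Cs.
\end{equation}
The covariance of $X'$ is at most $\Sigma$, so this implies
\begin{equation}\label{Dsmooth}
D(X')\le(1-h^2)D(X_i)+Cs.
\end{equation}

Next let $V=-\log\pi_i$, whose second and third derivatives are bounded by $Ci$. Let $\mathcal M$ be the Markov kernel $u\mapsto\mathcal N(m+a(u-m),h^2\Sigma)$, which leaves $\gamma$ invariant. Since $X_i\mathcal M=X'*\varphi_\Delta$, we have $|X'(V)-X_i\mathcal M(V)|\le Cs$. Let $r$ be $V$ minus its second-order Taylor polynomial at $m$, and put $F=\mathcal Mr-r$. The laws $X_i\mathcal M$ and $X_i$ have the same first two moments, and $\gamma(F)=0$. Hence
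\[
X_i\mathcal M(V)-X_i(V)=X_i(F)-\gamma(F).
\]
The bounds $|\nabla r(m+x)|\le Ci|x|^2$ and $|\nabla^2r(m+x)|\le Ci|x|$ give
\[
|F(m+x)|\le Ch^2i\big(|x|^3+|\Sigma|^{3/2}\big).
\]
Thus $X_i(F^2)+\gamma(F^2)\prec h^4/i$ by~\eqref{tails}. Since $\int(\sqrt{X_i}-\sqrt\gamma)^2\le D(X_i)$, the Cauchy--Schwarz inequality yields
\[
|X_i(F)-\gamma(F)|\le A^Ch^2\sqrt{D(X_i)/i}\le h^2D(X_i)+A^{2C}h^2/i.
\]
The first term is cancelled by the entropy gain in~\eqref{gain}. Therefore
\begin{equation}\label{Ksmooth}
\KL(X'\,\|\,\pi_i)=X'(V)-\mathcal H(X')\le\mathcal K_i+A^Ch^2/i+Cs.
\end{equation}

\smallskip
\noindent\textbf{Step 2: updating.}
Draw $\theta\sim\tp_i$. Given $\theta$, draw $\theta'\sim\mathcal N(\theta,s_{i+1}I_d)$ and $Y_{i+1}\sim p_{i+1}(\cdot\mid\theta)$ independently. Then $Y_{i+1}$ has its law under $\QQ$. The law of $\theta'$ is $X'$, and its law given $Y_{i+1}$ is $X''$. Expand the relative entropy of the law of $(\theta',Y_{i+1})$ from $\pi_i(\theta')p_{i+1}(y\mid\theta')$ by the chain rule in both orders. By convexity and~\eqref{chi},
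\begin{equation}\label{Kbayes}
\E_\QQ\Big[\KL(X''\,\|\,\pi_{i+1})+\log\frac{\tp_i(L_{i+1})}{\pi_i(L_{i+1})}\,\Big|\,\F_i\Big]\le\KL(X'\,\|\,\pi_i)+C\,\E|\theta-\theta'|^2,
\end{equation}
and the last term is at most $Cs_0$.

Let $\gamma'$ be the normal law with the moments of $X'$, and let $I$ denote mutual information given $\F_i$. Then
\begin{equation}\label{Dbayes}
\E_\QQ[\KL(X''\,\|\,\gamma')\mid\F_i]=D(X')+I(\theta';Y_{i+1})\le D(X')+A^C/i.
\end{equation}
Here we used $I(\theta';Y_{i+1})\le I(\theta;Y_{i+1})\le C\tr S_i$, which follows from~\eqref{chi}.

\smallskip
\noindent\textbf{Step 3: sampling.}
If $i+1=n$, then $X_{i+1}=X''$. Otherwise $\E[X_{i+1}\mid\mathcal G_{i+1}]=X''$, so for $\mu\in\{\pi_{i+1},\gamma'\}$,
\[
\E[\KL(X_{i+1}\,\|\,\mu)\mid\mathcal G_{i+1}]=\KL(X''\,\|\,\mu)+\E[\KL(X_{i+1}\,\|\,X'')\mid\mathcal G_{i+1}].
\]
Let $f$ and $\widehat f$ be the densities of $X''$ and $X_{i+1}$. By~\eqref{mcmc}, the conditional variance of $\widehat f(x)$ is at most $wf(x)$, where $w=2s_{i+1}^{-d/2}/(\varepsilon_{i+1}B)$. Jensen's inequality gives the pointwise bound
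\[
\E[\widehat f\log(\widehat f/f)\mid\mathcal G_{i+1}]\le f\log(1+w/f)\le\min\{w,\sqrt{wf}\}.
\]
Integrate the first bound over a ball of radius $A^C/\sqrt i$ about $m_i$. Integrate the second over the complement, where it contributes negligibly by~\eqref{tails}. This shows that
\[
\E[\KL(X_{i+1}\,\|\,X'')\mid\mathcal G_{i+1}]\prec v_{i+1}.
\]
With~\eqref{Ksmooth} and~\eqref{Kbayes}, this proves~\eqref{Kstep}. With~\eqref{Dsmooth}, \eqref{Dbayes} and $D(X_{i+1})\le\KL(X_{i+1}\,\|\,\gamma')$, it proves~\eqref{Dstep}.

The argument of Step~3 also applies to the initial sample. In addition, $\KL(\pi_0*\varphi_{s_0}\,\|\,\pi_0)\le Cs_0$, because convolution increases entropy and $\nabla^2V_0$ is bounded. This gives the bound on $\E[\mathcal K_0]$.
\end{proof}

\subsection{The Early Stages}

Call stage $i<n$ \emph{regular} if
\begin{equation}\label{regular}
\max_b|\theta_b^{(i)}-m_i|\le\frac{2A^{C_0}}{\sqrt i},\qquad\pi_i(|\theta|\le\log A)\ge\frac34,\qquad\TV(X_i,\pi_i)\le B^{-\delta/4}.
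\end{equation}
This event belongs to $\F_i$ and does not involve $\ts$.

\begin{lemma}\label{L4}
Let $n\le2n_1$ for the moment-preserving kernel, or $n\le B^{-\beta}h^{-1}$ for the ordinary kernel. With $\PP_R$-probability $1-\Op(B^{-\delta/4})$, all stages $i<n$ are regular and tame, $\tau_0\ge n$, and $\TV(\hp_n,\pi_n)\le B^{-\delta/4}$.
\end{lemma}

\begin{proof}
We have $i(n-i)\ge\frac n2\min\{i,n-i\}$. So~\eqref{params} and Assumption~\ref{A2} give, for either kernel,
\begin{equation}\label{total}
h^2+ns_0+\sum_{i\le n}v_i\prec B^{-\delta}.
\end{equation}

A regular stage is tame. Indeed, by~\eqref{dens} and~\eqref{regular}, every slab of width $c/\sqrt i$ has $X_i$-mass at most $1/2$. Hence $S_i+s_iI_d\ge(c/i)I_d$ for a smaller $c$, and $is_i=o(1)$. Also $X_i(|\theta|\le\log A)\ge1/2$. Corresponding components of $X_i$ and $\tp_i$ concentrate within $o(1)$ of the same reservoir point, which gives the last condition for tameness.

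Let $\tau$ be the first irregular stage, with $\tau=n$ if there is none. Extend $\QQ|_{\F_\tau}$ by a draw from $X_\tau$, and extend $\PP|_{\F_\tau}$ by a draw from $\pi_\tau$. By~\eqref{RN}, \eqref{Kstep}, \eqref{total} and optional stopping,
\[
\KL(\QQ\otimes X_\tau\,\|\,\PP\otimes\pi_\tau)=\E_\QQ\Big[\log\frac{d\QQ}{d\PP}\Big|_{\F_\tau}+\mathcal K_\tau\Big]\prec B^{-\delta}.
\]
The triangle inequality and Pinsker's inequality now give a bound under the true law:
\[
\E[\TV(X_\tau,\pi_\tau)]=\TV(\PP\otimes X_\tau,\PP\otimes\pi_\tau)\le2\TV(\QQ\otimes X_\tau,\PP\otimes\pi_\tau)\prec B^{-\delta/2}.
\]
Since $\PP_R\le C\PP$, it follows that
\begin{equation}\label{stopTV}
\PP_R\big(\TV(X_\tau,\pi_\tau)>B^{-\delta/4}\big)\prec B^{-\delta/4}.
\end{equation}

Work on the events of Lemmas~\ref{L1} and~\ref{L2}, and let $i<\tau$. The laws $X_i$ and $\pi_i$ are close in total variation, and they concentrate within $\Op(i^{-1/2})$ of $m_i$ and $\ts$ respectively. So $|m_i-\ts|\prec i^{-1/2}$, and $\sqrt i(\theta-\ts)$ has eighth moment $\Op(1)$ under both laws. By the Cauchy--Schwarz inequality,
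\begin{equation}\label{mom}
i^{k/2}\big|(X_i-\pi_i)\big((\theta-\ts)^{\otimes k}\big)\big|\prec B^{-\delta/8}\qquad(k\le4).
\end{equation}
In particular, $\tp_i(|\theta-\ts|^2)\le X_i(|\theta-\ts|^2)\le A/i$. Thus $\tau_0\ge\tau$. By Lemmas~\ref{L1} and~\ref{L2}, the first two conditions in~\eqref{regular} still hold at $\tau$. If $\tau<n$, the third must therefore fail there. The lemma follows from~\eqref{stopTV}.
\end{proof}

\subsection{Proof of Theorem~\ref{T2}}

The first claim follows from Lemma~\ref{L4}, since $\alpha=\delta/11$.

For the second, $e^{|\theta|^2/(2h^2)}\tp_{N-1}(\theta)$ is a sum of exponentials of affine functions, so it is log-convex. Hence $-\nabla^2\log\hp_N\le(h^{-2}+M)I_d$, and~\eqref{dens} gives $\hp_N\le Ch^{-d}$ for every reservoir. By Lemma~\ref{L1}(iii), w.o.p.\ $\pi_N$ gives mass $1-o(1)$ to a ball of radius $(Nh^2)^{1/4}N^{-1/2}$. This ball has $\hp_N$-mass at most $C(Nh^2)^{-d/4}\to0$. So $\E_R[\TV(\hp_N,\pi_N)]\to1$ for every $R$, and we let $R\to\infty$.\qed

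\subsection{Proof of Theorem~\ref{T1}}

For $N\le2n_1$, Lemma~\ref{L4} gives~\eqref{upper}, and the right side of~\eqref{lower} is negative by~\eqref{params}. Assume from now on that $2n_1<N\le B$.

Put $\omega=B^{-\delta/10}$, so that $i^{-1/2}\le\omega$ for $i\ge n_1$. Let $\kappa_{3,i}$ and $\kappa_{4,i}$ be the third and fourth cumulant tensors of $\tp_i$. We compare the natural parameters of $\mathcal N(m_i,S_i)$ and $\gamma_i$ through
\[
\Phi_i=S_i^{-1}-H_i,\qquad\psi_i=S_i^{-1}(m_i-\ts)-\Gamma_i,\qquad e_i=\frac{|\Phi_i|}i+\frac{|\psi_i|}{\sqrt i}.
\]
Let $\mathcal E$ be the event that all stages through $n_1$ are tame, $\tau_0>n_1$, and
\[
e_{n_1}+n_1^{3/2}|\kappa_{3,n_1}|+n_1^2|\kappa_{4,n_1}|\le\omega/2.
\]
Then $\PP_R(\mathcal E^c)\prec\omega^2$. To see this, apply Lemma~\ref{L4} with $n=n_1+1$. By Lemma~\ref{L1}(iii), \eqref{mom} holds at $i=n_1$ with $\gamma_i$ in place of $\pi_i$. Passing from $X_i$ to $\tp_i$ keeps the mean, subtracts $s_iI_d$ from the covariance, and multiplies the $k$th cumulant by $a^k$ for $k\ge3$. So the displayed quantity is $\Op(B^{-\delta/8})$.

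Call stage $i\ge n_1$ \emph{stable} if $\mathcal E$ holds and
\begin{itemize}
\item[(S1)] $\max_b|\theta_b^{(i)}-\ts|\le A^{C_0}/\sqrt i$, $\ |\Gamma_i|\le\Lambda\sqrt i$ and $H_i\ge2c_1iI_d$;
\item[(S2)] $i^{k/2}|\kappa_{k,i}|\le\omega$ for $k=3,4$;
\item[(S3)] $S_i$ is invertible, $|\Phi_i|\le c_1i$ and $|\psi_i|\le\sqrt i$.
\end{itemize}
Let $\sigma$ be the first stage in $[n_1,B]$ that is not stable, or $B+1$ if there is none. At a stable stage,
\begin{equation}\label{stable}
\frac ciI_d\le S_i\le\frac CiI_d,\qquad\sqrt i\,|m_i-\ts|\le CW_i,\qquad\varepsilon_{i+1}\ge c,
\end{equation}
where $W_i=1+|\Gamma_i|/\sqrt i$ satisfies $\E_R[W_i^2]\le C$. Hence stable stages are tame, and $\tau_0\ge\sigma$ on $\mathcal E$. By Lemmas~\ref{L1} and~\ref{L2}, the probability that $\mathcal E$ holds and (S1) fails at $\sigma\le B$ is negligible.

\smallskip
\noindent\textbf{Step 1: the Bayes update.}
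Fix a stable stage $i$, and omit its index from $m$, $S$, $\kappa_3$ and $\kappa_4$. Let $\widehat m$ and $\widehat S$ be the mean and covariance of $\hp_{i+1}$. Put $x=\theta-m$, $g=\nabla\ell_{i+1}(m)$ and $J=-\nabla^2\ell_{i+1}(m)$. Then
\[
g=g_{i+1}-J_{i+1}(m-\ts)+\Op(1/i),\qquad J=J_{i+1}+\Op(i^{-1/2}).
\]
By Taylor's theorem and~\eqref{tails},
\begin{equation}\label{tilt}
\frac{d\hp_{i+1}}{d\tp_i}=1+g^\top x+\tfrac12\langle gg^\top-J,\ xx^\top-S\rangle+r,\qquad\|r\|_{L^2(\tp_i)}\prec i^{-3/2}.
\end{equation}
For a bounded symmetric matrix $G$ we have $\frac12\tp_i(xx^\top\langle G,xx^\top-S\rangle)=SGS+O(|\kappa_4|)$. Write $\kappa_3[g]=\tp_i(xx^\top\,g^\top x)$. Integrating $x$ and $xx^\top$ against~\eqref{tilt} and using (S2) gives
\[
\widehat m=m+Sg+\Op(\omega i^{-3/2}),\qquad\widehat S=S+\kappa_3[g_{i+1}]-SJ_{i+1}S+\Op(\omega i^{-2}).
\]
Put $U_{i+1}=S^{-1}\kappa_3[g_{i+1}]S^{-1}$. This is a martingale difference, with $|U_{i+1}|\le C\omega\sqrt i$. Inverting $\widehat S$, we find
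\begin{equation}\label{natB}
\begin{split}
\widehat S^{-1}&=S^{-1}+J_{i+1}-U_{i+1}+\Op(\omega),\\
\widehat S^{-1}(\widehat m-\ts)&=S^{-1}(m-\ts)+g_{i+1}-U_{i+1}(m-\ts)+\Op(\omega i^{-1/2}).
\end{split}
\end{equation}
The second line uses $\widehat S^{-1}(\widehat m-m)=g+\Op(\omega i^{-1/2})$, after which the terms $J_{i+1}(m-\ts)$ cancel.

By~\eqref{tilt}, the moments of $\sqrt i\,x$ of order at most four change by $\Op(i^{-1/2})$. So the fourth cumulant of $\hp_{i+1}$ is $\Op(\omega i^{-2})$. In particular $\hp_{i+1}(|\theta-\widehat m|^4)\le C/i^2$, with no factor of $A$.

\smallskip
\noindent\textbf{Step 2: the new reservoir.}
With $z=\theta-\widehat m$, put
\[
u=\bp_{i+1}(z),\qquad\zeta=\bp_{i+1}(zz^\top)-\widehat S,\qquad\chi_{i+1}^2=i|u|^2+i^2|\zeta|^2.
\]
Given $\mathcal G_{i+1}$, both $u$ and $\zeta$ are centered. By~\eqref{mcmc} and Step~1,
\begin{equation}\label{chisize}
\E[\chi_{i+1}^2\mid\mathcal G_{i+1}]\le C/B.
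\end{equation}
Taking $p=\Lambda$ in~\eqref{mcmc} and using~\eqref{tails} shows that $\chi_{i+1}\prec B^{-1/2}$ w.o.p. We have $m_{i+1}=\widehat m+u$ and $S_{i+1}=\widehat S+\zeta-uu^\top$. Put $\Xi_{i+1}=-\widehat S^{-1}\zeta\widehat S^{-1}$. Then, w.o.p.,
\begin{equation}\label{natS}
\begin{split}
S_{i+1}^{-1}&=\widehat S^{-1}+\Xi_{i+1}+O(i\chi_{i+1}^2),\\
S_{i+1}^{-1}(m_{i+1}-\ts)&=\widehat S^{-1}(\widehat m-\ts)+\widehat S^{-1}u+\Xi_{i+1}(\widehat m-\ts)+O(\sqrt i\,W_i\chi_{i+1}^2).
\end{split}
\end{equation}

\smallskip
\noindent\textbf{Step 3: the cumulants stay small.}
For $k\in\{3,4\}$, put $y_i=i^{k/2}\kappa_{k,i}$. At a stable stage, consider the moments of $\sqrt i\,x$ of order at most four. By~\eqref{tilt} and~\eqref{mcmc}, their change from $\tp_i$ to $\bp_{i+1}$ is the sum of three terms:
\begin{itemize}
\item a term linear in $g_{i+1}$, with an $\F_i$-measurable coefficient of size $\Op(i^{-1/2})$;
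\item a centered sampling error, with $L^\Lambda$-norm $\Op(B^{-1/2})$;
\item a remainder of size $\Op(1/i)$.
\end{itemize}
Cumulants are polynomials in these moments, and smoothing multiplies the $k$th cumulant by $a^k$. Linearizing at the moments of $\tp_i$ and using $i\le B$, we obtain w.o.p.
\[
y_{i+1}=a^k(1+1/i)^{k/2}\big(y_i+\mathsf d_{i+1}+\Op(1/i)\big)\qquad(n_1\le i<\sigma).
\]
Here the $\mathsf d_{i+1}$, set to zero for $i\ge\sigma$, are martingale differences with $L^\Lambda$-norm $\Op(i^{-1/2})$. Since $ih^2\ge B^\delta$, the deterministic prefactor is at most $1-h^2$. We iterate, and apply Burkholder's and Markov's inequalities with exponent $\Lambda$. This gives, w.o.p.\ on $\mathcal E$ and for all $n_1\le i\le\sigma\wedge B$,
\[
|y_i|\le\omega/2+A^C(n_1h^2)^{-1/2}\le\omega.
\]
Thus, on $\mathcal E$ and outside a negligible event, only (S3) can fail at $\sigma$.

\smallskip
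\noindent\textbf{Step 4: accumulation of the errors.}
By~\eqref{natB}--\eqref{natS}, for $n_1<j\le\sigma\wedge N$ the scaled increment
\[
\Big(\frac{\Phi_j-\Phi_{j-1}}j,\ \frac{\psi_j-\psi_{j-1}}{\sqrt j}\Big)
\]
is a martingale difference plus a remainder. The martingale difference has second moment at most $C/B+A^C\omega^2/j$. The remainder is w.o.p.\ at most $CW_{j-1}\chi_j^2+A^C\omega/j$, and $\E_R[W_{j-1}\chi_j^2;\,j\le\sigma]\le C/B$.

For positive increasing weights $b_j$, summation by parts gives $|\sum_{j\le i}x_j|\le2b_i\max_{k\le i}|\sum_{j\le k}x_j/b_j|$. We use this with $b_j=j$ and with $b_j=\sqrt j$. We then apply Doob's inequality to the martingale, and $\min\{t,1\}^2\le t$ to the sum of the terms $W_{j-1}\chi_j^2$. The result is
\begin{equation}\label{accum}
\E_R\Big[\max_{n_1\le i\le\sigma\wedge N}\min\{e_i,1\}^2;\ \mathcal E\Big]\le CN/B+A^C\omega^2.
\end{equation}
If (S3) fails at $\sigma$, then $e_\sigma\ge\min\{c_1,1\}$. By Step~3,
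\begin{equation}\label{exit}
\PP_R(\sigma\le N)\le CN/B+A^C\omega^2.
\end{equation}

\smallskip
\noindent\textbf{Step 5: the target is nearly normal.}
Fix $\ts$ and put $k=\lceil Ah^{-2}\rceil$. Then $k\le n_1<N/2$ and $k/N\prec B^{-\delta}$. Let $\QQ'$ agree with $\PP(\cdot\mid\ts)$ through stage $N-k$ and follow the transitions of $\QQ$ afterward. We use Lemma~\ref{L3} with $n=N$. For $i\ge N-k$ we have $is_i\le ks\le1$, as the lemma requires.

If stage $N-k$ is stable, then $D(X_{N-k})\le C\Lambda$, because $\mathcal H(X_{N-k})\ge\mathcal H(\varphi_{s_{N-k}})$. Iterating~\eqref{Dstep} over the stable stages and using~\eqref{params},
\[
\E_{\QQ'}[D(\hp_N);\ \sigma\ge N]\prec(1-h^2)^k+\frac kN+ks+\frac1B\sum_{j=1}^k(js)^{-d/2}\prec B^{-\delta}.
\]
At a stable stage $i$, the relative entropy of $p_{i+1}(\cdot\mid\ts)$ from the predictive law under $\QQ$ is at most $C\tp_i(|\theta-\ts|^2)\prec1/i$. This follows from convexity and~\eqref{chi}. So, up to the stopping time $(\sigma\vee(N-k))\wedge N$, the relative entropy of $\PP(\cdot\mid\ts)$ from $\QQ'$ is $\Op(k/N)$.

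Now apply Pinsker's inequality to both entropy bounds. On $\{\sigma\ge N\}$, the total variation distance from $\hp_N$ to the normal law with the same moments has $\PP_R$-mean $\Op(B^{-\delta/2})$. By Step~2, that normal law is within $C\chi_N$ of $\mathcal N(m_N,S_N)$. Put
\[
\mathcal T=\TV\big(\mathcal N(m_N,S_N),\gamma_N\big).
\]
Then Lemma~\ref{L1}(iii) yields
\begin{equation}\label{reduce}
\E_R\big[\,|\TV(\hp_N,\pi_N)-\mathcal T|;\ \sigma>N\big]\prec B^{-\delta/2}.
\end{equation}

\smallskip
\noindent\textbf{Step 6: the upper bound.}
On $\{\sigma>N\}$, the eigenvalues of $S_N$ and $H_N^{-1}$ are of exact order $1/N$. The two covariances differ by $-S_N\Phi_NH_N^{-1}$, and the two means differ by $S_N\psi_N-S_N\Phi_NH_N^{-1}\Gamma_N$. Therefore
\begin{equation}\label{gauss}
c\,|\Phi_N|/N\le\mathcal T\le CW_N\min\{e_N,1\}.
\end{equation}
The upper bound is Pinsker's inequality. For the lower bound, project onto a direction in which the variances differ by at least $c|\Phi_N|/N^2$. Then compare the masses that the two projections give to the interval of one standard deviation about the mean of the narrower one.

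Combining~\eqref{accum}--\eqref{gauss} with the Cauchy--Schwarz inequality gives
\[
\E_R[\TV(\hp_N,\pi_N)]\le C\sqrt{N/B}+A^C\omega.
\]
Since $A^C\omega=o(B^{-\alpha})$, this proves~\eqref{upper}.

\smallskip
\noindent\textbf{Step 7: the lower bound.}
Let $N\le cB$, with $c$ small enough that~\eqref{exit} gives $\PP_R(\sigma>N)\ge1/2$. Consider the martingale sum
\[
T=\sum_{n_1<j\le\sigma\wedge N}\tr\Xi_j.
\]
In the notation of Step~2, $\tr\Xi_{i+1}=-(\bp_{i+1}-\hp_{i+1})(|\widehat S^{-1}z|^2)$. By the fourth-cumulant bound in Step~1,
\[
\operatorname{Var}_{\hp_{i+1}}\big(|\widehat S^{-1}z|^2\big)=2\tr\widehat S^{-2}+\Op(\omega i^2),
\]
which has exact order $i^2$. So by~\eqref{mcmc} and~\eqref{stable}, the conditional variance of $\tr\Xi_j$ lies between $cj^2/B$ and $Cj^2/B$. Its conditional fourth moment is $\Op(j^4/B^2)$. Orthogonality and Rosenthal's inequality for martingales give
\[
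cN^3/B\le\E_R[T^2]\le CN^3/B,\qquad\E_R[T^4]\le C\frac{N^6}{B^2}+A^C\frac{N^5}{B^2}\le C\frac{N^6}{B^2},
\]
where the last step uses $N\ge B^\delta$. By H\"older's inequality,
\[
\E_R|T|\ge\frac{(\E_R[T^2])^{3/2}}{(\E_R[T^4])^{1/2}}\ge cN\sqrt{N/B}.
\]
By~\eqref{exit} and the Cauchy--Schwarz inequality, the event $\{\sigma\le N\}$ contributes at most $N(CN/B+A^C\omega)$ to this expectation.

On $\{\sigma>N\}$, sum the first lines of~\eqref{natB} and~\eqref{natS}, and bound $\sum_jU_j$ by Azuma's inequality. This gives, w.o.p.,
\[
|\tr\Phi_N-T|\le CN\sum_{n_1<j\le N}\chi_j^2+A^CN\omega.
\]
By~\eqref{chisize}, \eqref{reduce} and~\eqref{gauss}, we conclude that
\[
\E_R[\TV(\hp_N,\pi_N);\ \sigma>N]\ge c\sqrt{N/B}-CN/B-A^C\omega.
\]
When $N/B$ is below a small constant, the second term is at most half of the first. This proves~\eqref{lower}.

Finally, if $N/B\to0$, then~\eqref{upper} gives
\[
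\limsup_{B\to\infty}\ \max_{i\le N}\E[\TV(\hp_i,\pi_i)]\le\pi_0(|\theta|>R)
\]
for every $R$, so the limit is zero. If instead $N/B$ is bounded away from zero along a subsequence, then~\eqref{lower} at stage $\min\{N,\lfloor cB\rfloor\}$ shows that the maximum is also bounded away from zero along it.\qed

\end{document}
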